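# On the Testable Implications of Causal Models under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph with hidden variables constrains the observed distribution through conditional independencies and through functional (Verma) constraints. This paper asks which of these constraints still bind when the graph is correct but the units of a study may influence one another. We show that a graph can then generate data that are exponentially close to an independent sample from a distribution violating its functional constraints. Every equality that survives is implied by an explicit supergraph. For a class that includes all graphs with a unique topological order, only the conditional independencies survive. In other graphs some functional constraints do survive, and five observed variables are the fewest for which this happens. For independencies that appear after intervening on an unconfounded treatment with a single outcome, we give a necessary and sufficient graphical criterion for survival.

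## 1 Introduction

The network

$$G_0:\qquad A\to B\to C\to D,\qquad B\leftarrow U\to D,$$

with $U$ hidden, implies that

$$\sum_b P(d|a,b,c)P(b|a)\ \text{ does not depend on } a \tag{1}$$

[Robins, 1986, Verma and Pearl, 1990]. Tian and Pearl (2002) gave a procedure for deriving such functional constraints from any graph. Its output defines the nested Markov model [Richardson et al., 2023], and for discrete variables it misses no equality [Evans, 2018].

Tian and Pearl emphasize that these constraints hold whatever the domains of the variables. In particular, they hold when each node stands for a whole column of a data table. The graph then says which measurements affect which others, while allowing one unit to influence another. One might therefore expect that data which behave like an independent sample, and which violate (1), refute $G_0$ whether or not the units interact. We ask whether this is so.

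For conditional independencies the expectation is right. For functional constraints it depends on the graph.

* The constraint (1) is lost, as is every functional constraint in the examples of [Tian and Pearl, 2002]. In general, an equality can survive only if it is implied by a supergraph $G^*$ built from c-components (Theorem 1 and Corollary 1).
* Some functional constraints survive. For those obtained by intervening on an unconfounded treatment with a single outcome, $G^*$ determines exactly which (Theorem 2).
* Some survive even if the data approach an independent sample arbitrarily slowly (Theorem 3).

Existing tests of functional constraints assume independent units [Thams et al., 2021, Bhattacharya and Nabi, 2022]. At the level of a single unit, the constraints hold even for non-classical hidden variables [Zhang et al., 2024]. Graphical work on interference has mainly concerned the identification of effects [Ogburn and VanderWeele, 2014, Sherman and Shpitser, 2018]. The closest work we know is [Weilenmann et al., 2025], which shows that membership in a non-convex model cannot be tested without independence between trials. That obstruction applies to conditional independencies too. We require the whole distribution of the table to be reproduced, and this separates the two kinds of constraint.

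Section 2 defines the problem and works through $G_0$. Section 3 introduces $G^*$ and shows how a population can simulate its arrows. Section 4 derives the loss of constraints, and Section 5 treats their survival. Section 6 states what remains open.

## 2 Bayesian Networks with Interfering Units

Let $G$ be a DAG with observed variables $V=\{V_1,\ldots,V_n\}$, where $V_i$ takes values in $\{0,\ldots,k_i-1\}$ and $k_i\ge2$. We often identify $V_i$ with $i$. Hidden variables have finite domains of unrestricted size, and without loss of generality they are roots [Evans, 2016].

We write $i\leftrightarrow j$ if $V_i$ and $V_j$ have a common hidden parent. A set is *connected* if it is connected by such edges within itself. The *c-components* of a set are its maximal connected subsets. $Pa(S)$ and $An(S)$ denote $S$ together with its observed parents and its observed ancestors, respectively.

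A parametrization $\theta$ consists of independent hidden variables and a mechanism $q_i$ for each $V_i$ given its observed and hidden parents. Following [Tian and Pearl, 2002], put

$$Q[S]=\sum_u P(u)\prod_{i\in S}q_i,\qquad P_\theta=Q[V].$$

A statement holds for *generic* $\theta$ if, for every choice of hidden domains and hidden distributions, it holds for all strictly positive mechanisms outside the zero set of a nonzero polynomial.

Let $\mathcal O(G)$ be the set of strictly positive distributions on $V$ that satisfy the d-separation statements of $G$. Let $\mathcal N(G)\subseteq\mathcal O(G)$ consist of those that satisfy all the Tian–Pearl constraints. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Definition 1** *A population model of size $m$ is a parametrization of $G$ in which each $V_i$ is replaced by a column $\mathbf V_i=(V_i^1,\ldots,V_i^m)$. A strictly positive distribution $P$ is simulable, written $P\in\mathrm{Sim}(G)$, if there are $\gamma>0$ and population models whose observed distributions $P_m$ satisfy*

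$$\|P_m-P^{\otimes m}\|\le e^{-\gamma m}\quad\text{for all large } m. \tag{2}$$

*An equality constraint survives if it holds for every $P\in \mathrm{Sim}(G)$.*

Equality constraints are understood as polynomial equations, with denominators cleared. If $P$ is simulable, a test that has level $\alpha$ under all population models has power at most $\alpha+e^{-\gamma m}$ against an independent sample from $P$.

To see how a constraint is lost, let $A$ and $B$ be independent fair bits. Let $C$ be $B$ flipped with probability $0.01$, and let $D$ be $A$ flipped with probability $0.05$. The sum in (1) equals $P(d|a)$, so the constraint is grossly violated.

Nevertheless this $P$ is in $\mathrm{Sim}(G_0)$. The channel from $B$ to $C$ has capacity above $0.919$ bits, so it admits codes of rate $0.91$ with exponentially small error. Let $U$ consist of a uniform key $Z\in\{0,1\}^m$ and a set $J$ that contains each unit independently with probability $0.9$. Put

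$$\mathbf B=Z\oplus \mathrm{Enc}\big((A^j)_{j\in J}\big).$$

The mechanism of $\mathbf D$ decodes $\mathbf C\oplus Z$, copies the result into the units of $J$, and tosses fair coins elsewhere.

Because of the key, $(\mathbf B,\mathbf C)$ has the correct distribution and is independent of $(\mathbf A,J)$. The table therefore agrees with a sample from $P^{\otimes m}$ unless $|J|>0.91m$ or decoding fails. Both events are exponentially unlikely. Note that $A$ and $C$ are still drawn unit by unit, as in a sequentially randomized trial.

Here $P_m$ satisfies (1) exactly, with columns as variables. There is no contradiction, because the sum in (1) is dominated by pairs $(\mathbf b,\mathbf c)$ that almost never occur together.

Conditional independence cannot be broken in this way (compare [Lauritzen, 2024]). For any distributions $\mu,\nu$ of a pair $(X,Z)$, the triangle inequality gives

$$\sum_z\nu(z)\,\|\mu(\cdot|z)-\nu(\cdot|z)\|\le2\|\mu-\nu\|. \tag{3}$$

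**Lemma 1** *Let $\nu$ be a distribution of $(X,Y,Z)$, and let $\nu_m$ be distributions of $(X_m,Y_m,Z_m)$. Suppose that $\|\mu_m-\nu\times\nu_m\|\to0$, and that under $\mu_m$ the pair $(X,X_m)$ is independent of $(Y,Y_m)$ given $(Z,Z_m)$. Then under $\nu$, $X$ is independent of $Y$ given $Z$. In particular, $\mathrm{Sim}(G)\subseteq\mathcal O(G)$.*

*Proof:* For a distribution of a triple, write $\bar\nu(x,y,z)=\nu(x,z)\nu(y|z)$. By (3), $\|\bar\mu-\bar\nu\|\le3\|\mu-\nu\|$. Since $\bar\mu_m=\mu_m$ and $\overline{\nu\times\nu_m}=\bar\nu\times\bar\nu_m$,

$$\|\nu-\bar\nu\|\le\|\nu\times\nu_m-\bar\nu\times\bar\nu_m\|\le4\|\mu_m-\nu\times\nu_m\|\to0.\qquad\square$$

## 3 Covert Arrows

In the example, a shared hidden parent and a directed path together acted as an arrow. We now show that the key can also be passed along a bidirected path, provided that every variable on it is an ancestor of the receiver.

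**Definition 2** *Let $T_i$ be the c-component of $An(V_i)$ that contains $V_i$. The graph $G^*$ is obtained from $G$ by adding an arrow into $V_i$ from every member of $Pa(T_i)\setminus\{V_i\}$, for each $i$.*

The new arrows join ancestors to descendants, so $G^*$ is acyclic. For $G_0$ they are $A\to D$ and $B\to D$.

We need causal effects not to vanish:

$$P_\theta(V_l=0\mid do(V_i=0))\ne P_\theta(V_l=0\mid do(V_i=1))\quad\text{whenever } V_i\in An(V_l). \tag{4}$$

This holds for generic $\theta$. Indeed, the difference is a polynomial in the mechanisms, and it equals 1 when the mechanisms copy the values $0$ and $1$ along a directed path.

**Lemma 2** *Let $\theta$ have strictly positive mechanisms and satisfy (4). There is $\varepsilon>0$ with the following property. Consider any parametrization of $G^*$ whose hidden variables are those of $\theta$, possibly enlarged by independent components, and whose mechanisms satisfy $|q_i'-q_i|\le\varepsilon$ pointwise. Its observed distribution $P'$ belongs to $\mathrm{Sim}(G)$.*

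The proof uses one-time pads and Shannon's random coding argument. Hiding messages without changing the distribution of their carrier is the idea of information-theoretic steganography [Cachin, 1998].

*Proof:* Call $\lambda=(x,y)$ a *link* if $x\in T_y\setminus\{y\}$. If there are no links then $G^*=G$ and the claim is immediate. Otherwise fix, for each link, a path

$$x=c_0\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_\ell\leftrightarrow y$$

inside $T_y$. Each $c_s$ is a proper ancestor of $y$, so $c_s\in An(p)$ for some parent $p$ of $y$ in $G$. By (4), there is a $\pm1$-valued function $\hat\xi_{\lambda,s}$ of $V_p$ whose mean under $\theta$ is larger given $do(V_{c_s}=0)$ than given $do(V_{c_s}=1)$.

Let $\Delta>0$ be the smallest of these gaps, and let $q_{\min}$ be the smallest entry of any $q_i$. Put

$$\eta=\frac{q_{\min}}{2n^2},\qquad \rho_0=2^{-n-1}\eta\Delta,\qquad\rho=\rho_0^n.$$

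We will choose $\pi\le1/4$ depending only on $\rho$ and the observed domains, and then choose $\varepsilon$.

*Step 1: a reference model for one unit.* For each link introduce a flag $I_\lambda\sim\mathrm{Bernoulli}(\pi)$ and fair signs $\xi_{\lambda,0},\ldots,\xi_{\lambda,\ell}$, all independent. The sign $\xi_{\lambda,s}$ *belongs to* $c_s$.

Call $i$ *flagged* if $I_\lambda=1$ for some link starting at $i$. Call $i$ *informed* if $I_\lambda=1$ for all the $n_i$ links ending at $i$. With $h(v)=1\{v=0\}-1\{v=1\}$, give $V_i$ the mechanism

$$r_i=q_i+1\{i\text{ informed}\}\,\pi^{-n_i}(q'_i-q_i)+1\{i\text{ not flagged}\}\,\eta\, h(v_i)\!\!\sum_{\xi\text{ belonging to }i}\!\!\xi. \tag{5}$$

At most $n^2$ signs belong to $i$, so $r_i$ is a conditional distribution when $\varepsilon\le\pi^nq_{\min}/2$.

Each sign occurs in only one factor of $\prod_i r_i$. Averaging over the signs therefore removes the last term of (5). Each flag then occurs in only one factor, and averaging over the flags gives $\prod_i q_i'$. So the reference model has observed distribution $P'$.

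If $q'=q$, the same averaging shows that $E[\xi_{\lambda,s}\hat\xi_{\lambda,s}]$ equals $\eta\Pr(c_s\text{ not flagged})$ times the corresponding gap. This is at least $2\rho_0$. Passing from $q$ to $q'$ changes the joint distribution by at most $\varepsilon\pi^{-n}\sum_ik_i$. Hence, for small $\varepsilon$,

$$E[\xi_{\lambda,s}\hat\xi_{\lambda,s}]\ge\rho_0. \tag{6}$$

*Step 2: codes.* Take $m$ independent units from the reference model. Fix disjoint blocks $J_0,\ldots,J_{n-1}$ of $N=\lfloor m/n\rfloor$ units each. Let $\boldsymbol\xi_{\lambda,s},\hat{\boldsymbol\xi}_{\lambda,s}\in\{\pm1\}^N$ list the values of $\xi_{\lambda,s},\hat\xi_{\lambda,s}$ on $J_s$. With products taken entrywise, put

$$\mathbf e_\lambda=\prod_{s=0}^{\ell}\boldsymbol\xi_{\lambda,s}\hat{\boldsymbol\xi}_{\lambda,s}.$$

Since the blocks are disjoint, the entries of $\mathbf e_\lambda$ are independent. By (6), each has mean at least $\rho$.

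The *message* $M_\lambda$ of the link $(x,y)$ lists the units with $I_\lambda=1$ and the values of $Pa(x)$ in those units. Call it *short* if it lists at most $2\pi m$ units. There are at most $e^{b(\pi)m}$ short messages, where $b(\pi)\to0$ as $\pi\to0$. Choose $\pi$ so that this number is at most $e^{N\rho^2/16}$ for large $m$.

Assign independent uniform codewords $\mathrm{Enc}(M)\in\{\pm1\}^N$ to the short messages, and a fixed word to all others. Decode a word as the short message whose codeword has inner product at least $\rho N/2$ with it, if there is exactly one, and arbitrarily otherwise.

Call $\lambda$ *bad* if $\mathrm{Enc}(M_\lambda)\mathbf e_\lambda$ is not decoded as $M_\lambda$. In the reference model, $(M_\lambda,\mathbf e_\lambda)$ is independent of the code. Hoeffding's inequality therefore gives

$$\Pr(\lambda\text{ bad})\le e^{-2\pi^2m}+e^{-N\rho^2/8}+e^{N\rho^2/16}e^{-N\rho^2/8}. \tag{7}$$

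The three terms account for a long message, for the true codeword missing the threshold, and for another codeword reaching it. Fix a code for each link that satisfies (7).

*Step 3: a population model on $G$.* Each hidden variable holds $m$ independent copies of its value for one unit. In addition, for each link, place independent uniform keys $Z_{\lambda,1},\ldots,Z_{\lambda,\ell+1}\in\{\pm1\}^N$ in the hidden variables along the successive edges of its path. Column $i$ is generated as follows.

1. For each link ending at $i$, decode $Z_{\lambda,\ell+1}\prod_s\hat{\boldsymbol\xi}_{\lambda,s}$. Use the decoded messages to determine in which units $i$ is informed, and the values of its additional parents in those units.
2. Draw the flags of the links starting at $i$. Draw $V_i$ from (5) in the flagged units, where no sign is needed.
3. Set the signs belonging to $i$ by
$$\boldsymbol\xi_{\lambda,0}=\mathrm{Enc}(M_\lambda)Z_{\lambda,1},\qquad \boldsymbol\xi_{\lambda,s}=Z_{\lambda,s}Z_{\lambda,s+1}\quad(1\le s\le \ell). \tag{8}$$
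Outside its block, each sign is a fresh coin toss.
4. Draw $V_i$ from (5) in the remaining units.

These operations use only the parents of $V_i$ in $G$, so they define a population model.

Compare it with the *assisted* process, in which operation 1 is handed the true messages. Fix a complete record of unit-level hidden values, flags, signs and observed values. The record determines the messages, and (8) then determines the keys uniquely. These keys and the fresh coins have probability $2^{-L}$, where $L$ is the number of signs in the record. The remaining draws contribute the probabilities of the hidden values and flags, and the factors (5). Thus the assisted process has exactly the distribution of $m$ independent units of the reference model.

By (8), the word decoded in operation 1 is $\mathrm{Enc}(M_\lambda)\mathbf e_\lambda$. Run the two processes with the same randomness. They agree unless some link is bad in the assisted process, and (7) now gives (2). □

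A variable without a hidden parent lies on none of the chosen paths. In this construction it keeps its unit-by-unit mechanism $q_i'$.

## 4 Losing Constraints

We next show that the models in Lemma 2 fill out a neighborhood in $\mathcal N(G^*)$.

Call a nonempty set $S\subseteq V$ *free* in a graph if there is a connected set $K$ such that $S\subseteq Pa(K)$ and every member of $K\setminus S$ has a child in $K$. Call $S$ *weakly free* if this holds with "proper descendant" in place of "child". For a family $\mathcal A$ of sets, put

$$d(\mathcal A)=\sum_{S\in\mathcal A}\prod_{i\in S}(k_i-1).$$

We use the following known facts.

> Each of $\mathcal N(G)$ and $\mathcal O(G)$ is an embedded manifold, and is the image of an open subset of a Euclidean space under a polynomial map. Its dimension is $d(\mathcal A)$, where $\mathcal A$ is its family of parameterizing sets. These sets are free for $\mathcal N(G)$ and weakly free for $\mathcal O(G)$.

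For $\mathcal N(G)$, see [Evans, 2018, Evans and Richardson, 2019], and for $\mathcal O(G)$, see [Evans and Richardson, 2013, 2014]. In their terms, a parameterizing set is a head $H$ together with part of its tail. One takes $K$ to be the intrinsic set of $H$ in the first case, and the c-component of $An(H)$ containing $H$ in the second.

The next lemma adapts the perturbation argument of [Evans, 2018] to a generic base point.

**Lemma 3** *Let $\mathcal A$ be a family of sets that are free in $G^*$, and let $d=d(\mathcal A)$. For generic $\theta$ on $G$, there is a polynomial map $t\mapsto P_t$ from a neighborhood of $0\in\mathbb R^d$ into $\mathrm{Sim}(G)\cap\mathcal N(G^*)$ that sends $0$ to $P_\theta$ and has injective derivative there.*

*Proof:* Parents and children in this proof refer to $G^*$. Let $\omega_i=\exp(2\pi\sqrt{-1}\,v_i/k_i)$. The $d$ characters

$$\prod_{i\in S}\omega_i^{a_i},\qquad S\in\mathcal A,\quad 1\le a_i<k_i,$$

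are linearly independent.

Each can be written as $\prod_{i\in K}g_i$, where $K$ is connected and $g_i$ is a function of $V_i$ and its observed parents that sums to zero over $v_i$. To see this, take $K$ from the definition of a free set. Start with $g_i=\omega_i^{a_i}$ for $i\in K\cap S$, and with $g_i=\omega_i$ for $i\in K\setminus S$. For each $i\in K\setminus S$, multiply the factor of one child in $K$ by $\omega_i^{-1}$. For each $i\in S\setminus K$, multiply the factor of one child in $K$ by $\omega_i^{a_i}$.

Splitting the factors into real and imaginary parts shows that the real products of this form span a space of dimension at least $d$. Choose $d$ independent ones, $\prod_{i\in K_r}g_{r,i}$ for $r=1,\ldots,d$.

For each $r$, choose a rooted spanning tree of $K_r$ and put an independent hidden fair sign on each edge. Let $\zeta_{r,i}$ be the product of the signs at $i$. The product of $\zeta_{r,i}$ over a subset of $K_r$ has mean 1 if the subset is empty or all of $K_r$, and mean 0 otherwise. Define

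$$q_i'=q_i+\sum_{r:\,i\in K_r}\tau_{r,i}\,\zeta_{r,i}\,g_{r,i},$$

where $\tau_{r,i}=t_r$ at the root and $\tau_{r,i}=\tau>0$ elsewhere. For small $\tau$ and $t$, the observed distribution $P_t$ lies in $\mathcal N(G^*)$, and by Lemma 2 it lies in $\mathrm{Sim}(G)$.

Expanding $\prod_iq_i'$ and averaging over the signs gives

$$P_t=P_\theta+\sum_r t_r\,\tau^{|K_r|-1}\,Q[V\setminus K_r]\prod_{i\in K_r}g_{r,i}+O(|t|^2).$$

When all the $q_i$ are uniform, each $Q[V\setminus K_r]$ is a positive constant, so the $d$ coefficients are linearly independent. Some $d\times d$ minor is therefore a nonzero polynomial in the mechanisms. Whether it vanishes does not depend on $\tau>0$. □

**Theorem 1** *For every $G$ and generic $\theta$, $\mathrm{Sim}(G)$ contains a neighborhood of $P_\theta$ in $\mathcal N(G^*)$. Consequently, every equality constraint that survives holds throughout $\mathcal N(G^*)$.*

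*Proof:* Apply Lemma 3 to the parameterizing sets of $\mathcal N(G^*)$. The dimensions agree, so the inverse function theorem gives the first claim. A polynomial that vanishes on this neighborhood vanishes on an open set of parameters of $\mathcal N(G^*)$, and hence on all of them. □

**Corollary 1** *Suppose that either*

*(i) each c-component of $G$ is totally ordered by ancestry or has a bidirected edge between every two members, or*

*(ii) $G$ has at most four observed variables.*

*Then, for generic $\theta$, $\mathrm{Sim}(G)$ contains a neighborhood of $P_\theta$ in $\mathcal O(G)$. An equality constraint survives if and only if it follows, for positive distributions, from the conditional independencies of $G$.*

*Proof:* It suffices to show that each weakly free set $S$ of $G$ is free in $G^*$. The map of Lemma 3 then has the dimension of $\mathcal O(G)$, takes values in $\mathcal O(G)$ by Lemma 1, and the proof of Theorem 1 applies. Let $K$ witness that $S$ is weakly free.

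(i) Suppose that $K$ is totally ordered, with last member $y$. Then $y\in S$ and $K\subseteq T_y$, so all other members of $K$ are parents of $y$ in $G^*$. Suppose instead that all pairs in $K$ are joined. Each $c\in K\setminus S$ has a proper descendant $y\in K$, and $c\leftrightarrow y$ gives $c\in T_y$.

(ii) Suppose that some $c\in K\setminus S$ has no $G^*$-child in $K$, and let $y\in K$ be a proper descendant of $c$. A directed path from $c$ to $y$ must begin $c\to p$ with $p\notin K$. A bidirected path from $c$ to $y$ in $K$ must visit some $w\notin An(y)$.

Thus $V=\{c,p,w,y\}$, $K=\{c,w,y\}$, and the paths are $c\to p\to y$ and $c\leftrightarrow w\leftrightarrow y$. The set $K'=\{w,y\}$ is connected, and $S\subseteq\{p,w,y\}\subseteq Pa(K')$. Since $w$ has no proper descendant in $K$, it lies in $S$. If $y\notin S$, then $y$ is an ancestor of $w$, and hence a parent of $w$. So $K'$ shows that $S$ is free. □

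Every example in [Tian and Pearl, 2002] has a unique topological order of its observed variables, and so falls under (i). For binary $G_0$, the 11-dimensional model thickens to a 13-dimensional set.

The restriction to a neighborhood cannot be dropped. Every model on $G_0$ satisfies

$$I(A;D|C)\le I(A;U|C)\le I(A,C;U)=I(C;U|A)\le I(B;C|A),$$

an inequality in the spirit of [Finkelstein et al., 2021]. Applying it to columns, dividing by $m$, and using continuity of entropy shows that $I(A;D|C)\le I(B;C|A)$ on $\mathrm{Sim}(G_0)$.

## 5 Surviving Constraints

### 5.1 Examples

For $k\ge1$, let $G_k$ be the graph

$$A\to B\to C\to D,\qquad B\leftrightarrow E_1\leftrightarrow\cdots\leftrightarrow E_k\leftrightarrow D,$$

where $E=(E_1,\ldots,E_k)$ is observed and the bidirected edges stand for separate hidden variables $U_0,\ldots,U_k$. Summing $Q[\{B,E,D\}]$ over $b$ gives the constraint that

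$$\sum_bP(d|a,b,c,e)P(b,e|a)\ \text{ does not depend on } a. \tag{9}$$

This does not follow from conditional independence. With $\pm1$-valued variables, the distribution proportional to $1+\frac12ae_1\cdots e_kd$ violates (9). Its margin on every proper ancestral set is uniform, and in the whole graph the Markov blanket of $D$ contains every other variable. It therefore satisfies the ordered local Markov property with $D$ last, which implies all the d-separation statements [Richardson, 2003].

The $E_i$ are not ancestors of $D$, so they cannot relay a key as in Lemma 2, and $G_k^*=G_k$. We show that no other population model can break (9) either.

### 5.2 A criterion for one treatment and one outcome

Suppose that $C$ has no hidden parent, that its only child is $D$, and that $D$ has no children. The graph on $W=V\setminus\{C,D\}$ is arbitrary, as are its remaining connections to $C$ and $D$. For each value $c$, put

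$$Q_c(w,d)=P(w)P(d|w,c).$$

Without interference, this is $Q[V\setminus\{C\}]$, and it satisfies the d-separation statements of $G-C$. Constraints (1) and (9) are of this form.

**Theorem 2** *A conditional independence holds in $Q_c$ for every $c$ and every $P\in\mathrm{Sim}(G)$ if and only if it is a d-separation statement of $G^*-C$.*

*Proof:* Suppose the statement is not a d-separation of $G^*-C$. Then it fails in some strictly positive parametrization of that graph [Meek, 1995]. Adding an independent uniform $C$ gives a member of $\mathcal N(G^*)$ that violates it. By Theorem 1, it does not survive.

For the converse, we disconnect the outcome of unit 1 from the treatments of the other units by analytic continuation. Let $P\in\mathrm{Sim}(G)$, with errors $\delta_m\le e^{-\gamma m}$. We may assume that $P_m$ is strictly positive, by mixing each mechanism with exponentially little uniform noise and decreasing $\gamma$.

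*Step 1: separation.* Let $R=An(D)\setminus\{C,D\}$. Let $Y\subseteq R$ be the observed parents of $D$ in $G^*-C$, and let $U$ collect the hidden parents of $D$.

No hidden variable has children in both $T_D$ and $R\setminus T_D$. Hence $P_m(u,\mathbf r)$ is a function of $(u,\mathbf y)$ times a function of $\mathbf r$, and

$$P_m(u|\mathbf r)=P_m(u|\mathbf y). \tag{10}$$

Fix values $c_0$ and $d$. Let $\beta(u,\mathbf y,\mathbf c)$ be the probability that the mechanism of $\mathbf D$ sets $D^1=d$. Since $\mathbf C$ is independent of $U$ given $\mathbf W$,

$$F(\mathbf w,\mathbf c):=P_m(D^1=d|\mathbf w,\mathbf c)=\sum_uP_m(u|\mathbf w)\beta(u,\mathbf y,\mathbf c).$$

Define an auxiliary distribution as follows. Draw $\mathbf R$ from $P^{\otimes m}$, then $(\mathbf W,U)$ from $P_m(\cdot|\mathbf R)$, and then each $C^j$ independently from $P(\cdot|R^j)$. Expectations below refer to this distribution.

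Lemma 1 gives $P(c|w)=P(c|r)$, so the law of $(\mathbf W,\mathbf C)$ is within $2\delta_m$ of its law under $P^{\otimes m}$. By (3),

$$E\,\big|F(\mathbf W,\mathbf C)-P(d|W^1,C^1)\big|\le4\delta_m. \tag{11}$$

By (10), given $(U,\mathbf Y)$ the entries $C^j$ are exactly independent, with laws $P(\cdot|Y^j)$.

*Step 2: interpolation.* For $t\in[0,1]$, let $\mathbf C_t$ have first entry $c_0$. Each other entry, independently, equals $C^j$ with probability $t$ and is otherwise redrawn from $P(\cdot|Y^j)$. Put

$$\bar F(\mathbf w)=E[F(\mathbf W,\mathbf C_0)\mid\mathbf W=\mathbf w].$$

Let $g(\mathbf w)$ be the sign of $\bar F(\mathbf w)-P(d|w^1,c_0)$, and define

$$\varphi_m(t)=E\Big[g(\mathbf W)\big(F(\mathbf W,\mathbf C_t)-P(d|W^1,c_0)\big)\Big].$$

Let $\kappa=1/\min P(c|r)$. The density of $(\mathbf W,\mathbf C_t)$ with respect to $(\mathbf W,\mathbf C)$ is at most $\kappa(t+(1-t)\kappa)^{m-1}$. So (11) gives

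$$|\varphi_m(t)|\le4\kappa\, e^{((1-t)\kappa-\gamma)m}\longrightarrow0\qquad\text{if } 1-t<\gamma/\kappa. \tag{12}$$

Next we bound $\varphi_m$ in the complex plane. Since $\mathbf C_t$ is independent of $U$ given $\mathbf W$, we may replace $F$ by $\beta$ in the definition of $\varphi_m$. Condition on $(U,\mathbf Y)$, and regard

$$\alpha=E[g(\mathbf W)\mid U,\mathbf Y,C^2,\ldots,C^m]\quad\text{and}\quad\beta(U,\mathbf Y,(c_0,C^2,\ldots,C^m))$$

as functions of the independent variables $C^2,\ldots,C^m$. Let $\sum_J\alpha_J$ and $\sum_J\beta_J$ be their orthogonal (Hoeffding) decompositions, indexed by $J\subseteq\{2,\ldots,m\}$. Redrawing multiplies $\beta_J$ by $t^{|J|}$, so

$$E[g(\mathbf W)F(\mathbf W,\mathbf C_t)]=E\sum_Jt^{|J|}\langle\alpha_J,\beta_J\rangle .$$

Both functions are bounded by 1, so $\sum_J|\langle\alpha_J,\beta_J\rangle|\le1$ by the Cauchy–Schwarz inequality.

Thus each $\varphi_m$ is a polynomial bounded by 2 on the unit disk. By (12) and Vitali's convergence theorem, $\varphi_m\to0$ throughout the open disk. In particular,

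$$E\,\big|\bar F(\mathbf W)-P(d|W^1,c_0)\big|=\varphi_m(0)\longrightarrow0. \tag{13}$$

*Step 3: a model on $G^*-C$.* Generate the hidden variables and $\mathbf W$ as in $P_m$. Let a single variable $D$ draw $\mathbf C_0$ privately from $\mathbf Y$, run the mechanism of $\mathbf D$, and report the first entry. This is a model on $G^*-C$, and in it $\Pr(D=d|\mathbf w)=\bar F(\mathbf w)$.

Applying (13) to each $d$ shows that its observed distribution is within $o(1)$ of $Q_{c_0}\times P(w)^{\otimes(m-1)}$. By Lemma 1, $Q_{c_0}$ satisfies every d-separation statement of $G^*-C$. □

If an unconfounded treatment has several descendants, they can be merged into one variable $D$. Theorem 2, applied to the merged graph, then gives a sufficient condition for survival.

**Corollary 2** *Constraint (9) survives for every $k\ge1$. Five is the smallest number of observed variables for which an equality not implied by conditional independence can survive.*

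*Proof:* $A$ is d-separated from $(E,D)$ in $G_k^*-C$. The graph $G_1$ has five observed variables, and Corollary 1(ii) excludes fewer. □

### 5.3 Slowly vanishing error

The proof of Theorem 2 uses the exponential rate in (2). With one more variable on the bidirected path, no rate is needed. We use the following form of reverse hypercontractivity [Mossel et al., 2013], which is proved in the Appendix.

**Lemma 4** *For every strictly positive $P(b,c)$ there is $\kappa$ such that, for all $m$ and all sets $S,T$ of columns,*

$$P^{\otimes m}(\mathbf B\in S,\mathbf C\in T)\ge\big(P^{\otimes m}(\mathbf B\in S)\,P^{\otimes m}(\mathbf C\in T)\big)^\kappa.$$

**Theorem 3** *Let $k\ge2$ and let $P$ be strictly positive. If population models on $G_k$ satisfy $\|P_m-P^{\otimes m}\|\to0$, then $P$ satisfies (9).*

*Proof:* Again take $P_m$ strictly positive. Fix $a,e,d$, and let $f=1\{A^1=a\}-P_m(A^1=a)$. Put

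$$F(\mathbf b,\mathbf c)=E_{P_m}\big[f\cdot1\{E^1=e,D^1=d\}\mid\mathbf b,\mathbf c\big],$$

$$F^*(b,c)=P(a,e,d|b,c)-P(a)P(e,d|b,c).$$

The function $H=|F(\mathbf b,\mathbf c)-F^*(b^1,c^1)|$ is at most 2. By (3), its mean $\epsilon_m$ under $P^{\otimes m}$ tends to 0. We show that its mean also tends to 0 under the product measure $\nu_m=P^{\otimes m}(\mathbf b)P^{\otimes m}(\mathbf c)$.

Since $k\ge2$, the pair $(U_{k-1},U_k)$ is independent of $(\mathbf B,\mathbf C)$. Hence

$$F(\mathbf b,\mathbf c)=E\big[\alpha_{\mathbf b}(U_{k-1})\,\Gamma(U_{k-1},U_k)\,\beta_{\mathbf c}(U_k)\big]. \tag{14}$$

Here $\alpha_{\mathbf b}$ is the conditional mean of $f\prod_{i<k}1\{E_i^1=e_i\}$ given $\mathbf b$ and $U_{k-1}$. The functions $\Gamma$ and $\beta_{\mathbf c}$ are the probabilities of $E_k^1=e_k$ and of $D^1=d$ given their parents. All three are bounded by 1.

The kernel $\Gamma$ has Hilbert–Schmidt norm at most 1. Keeping its $r$ largest singular values therefore changes (14) by at most $r^{-1/2}$, uniformly. What remains is an inner product $\langle x_{\mathbf b},y_{\mathbf c}\rangle$ of vectors in the unit ball of $\mathbb R^r$.

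Cut this ball into cells of diameter at most $r^{-1/2}$. Classify each column $\mathbf b$ by the cell of $x_{\mathbf b}$ and by $b^1$, and classify each $\mathbf c$ likewise. This partitions the pairs $(\mathbf b,\mathbf c)$ into at most $L$ rectangles, with $L$ independent of $m$. On each rectangle $H$ varies by at most $4r^{-1/2}$.

The rectangles of $\nu_m$-measure below $1/(rL)$ have total measure at most $1/r$. By Lemma 4, every other rectangle has $P^{\otimes m}$-measure at least $(rL)^{-\kappa}$, and so contains a point where $H\le(rL)^\kappa\epsilon_m$. Therefore

$$E_{\nu_m}H\le(rL)^\kappa\epsilon_m+4r^{-1/2}+2/r.$$

Letting $m\to\infty$ and then $r\to\infty$ gives $E_{\nu_m}H\to0$.

Finally, $\mathbf A$ is independent of the hidden variables and the columns $\mathbf E_i$ jointly, and $f$ has mean 0. So (14) gives $\sum_{\mathbf b}P_m(\mathbf b)F(\mathbf b,\mathbf c)=0$ for every $\mathbf c$. In the limit, $\sum_bP(b)F^*(b,c)=0$ for every $c$. Since $P(c|a,b,e)=P(c|b)$ by Lemma 1, this says that $Q_c(a,e,d)=P(a)Q_c(e,d)$, which is (9). □

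## 6 Conclusion

A violated functional constraint is evidence against a graph together with the assumption that its units do not interact. For the graphs of Corollary 1, interference alone can account for every sufficiently small violation near a generic parametrization, while leaving the data indistinguishable from an independent sample. For other graphs, including one with five observed variables, a violation contradicts the graph even when interference is allowed.

Our population models are adversarial, and we do not claim that natural interference resembles them. Survival is a property of the distribution of the table, and does not by itself give a test from a single table.

Theorem 1 bounds the surviving equalities for every graph. We have shown that the bound is exact for the graphs of Corollary 1 and for the constraints of Theorem 2. We have not settled whether $\mathrm{Sim}(G)\subseteq\mathcal N(G^*)$ for every $G$, nor whether Theorem 3 holds for $k=1$.

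## Appendix: Proof of Lemma 4

Let $P_B,P_C$ be the margins of $P$, and put $p_0=\min P(b,c)$ and $\kappa=4/p_0^3$. We first show that any distributions $p(b)$ and $q(c)$ have a coupling $\nu$ with

$$KL(\nu\|P)\le\kappa\,\Lambda,\qquad\Lambda=KL(p\|P_B)+KL(q\|P_C). \tag{15}$$

Put $s=\|p-P_B\|+\|q-P_C\|$. Pinsker's inequality gives $s^2\le4\Lambda$.

If $s\le p_0$, take $\nu=P+(p-P_B)\times P_C+P_B\times(q-P_C)$. It is nonnegative, and $KL(\nu\|P)\le\chi^2(\nu\|P)\le s^2/p_0$. If $s>p_0$, take $\nu=p\times q$, for which $KL(\nu\|P)\le\log(1/p_0)\le s^2/p_0^3$. This proves (15).

Now let $S,T$ be nonempty. Let $\mu_S$ and $\mu_T$ be $P_B^{\otimes m}$ and $P_C^{\otimes m}$ conditioned on $S$ and $T$. Couple them one unit at a time, applying (15) to the two conditional laws of the next entry. The resulting distribution $\nu$ is supported on $S\times T$, and the chain rule gives

$$-\log P^{\otimes m}(S\times T)\le KL(\nu\|P^{\otimes m})\le\kappa\big(KL(\mu_S\|P_B^{\otimes m})+KL(\mu_T\|P_C^{\otimes m})\big).$$

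The right side equals $-\kappa\log\big(P_B^{\otimes m}(S)P_C^{\otimes m}(T)\big)$. □
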